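\documentclass[10pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Locally equivalent reformulations and constraint qualifications for\\ cardinality, disjunctive and semialgebraic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} A difficult constraint is often replaced by smooth equalities and inequalities in new variables. Such a reformulation is locally equivalent if it creates no new local minimizers, whatever the objective. For every closed semialgebraic set, we determine which of the standard constraint qualifications can be satisfied by a locally equivalent reformulation with semialgebraic $C^k$ data. The answer depends only on the local topology of the set. The metric subregularity/error bound property (MSCQ) can be achieved if and only if the set nowhere splits into three pieces with a common boundary. The relaxed constant positive linear dependence condition (RCPLD) can be achieved if and only if linear independence can, and this happens if and only if, in addition, the set is nowhere locally separated by a subset of codimension at least two. The Abadie condition can always be achieved. So can an error bound with exponent $1/2$, while any larger exponent is as restrictive as MSCQ. Complementarity, vanishing and switching constraints belong to three different classes. For the cardinality constraint, every semialgebraic reformulation satisfying MSCQ has spurious local minimizers, already for projection problems.

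{\bf Key Words.} cardinality constraints, disjunctive constraints, reformulations, spurious local minimizers, constraint qualifications, error bounds, RCPLD, open maps.

{\bf 2020 Mathematics Subject Classification.} 90C26, 90C30, 49J53, 14P10.

\section{Introduction}
We study the optimization problem
\begin{equation}\label{P}
\min_x\ f(x)\quad\text{s.t.}\quad x\in S,
\end{equation}
where $S\subseteq\R^n$ is a nonempty closed semialgebraic set, together with its reformulations as a nonlinear program
\begin{equation}\label{Q}
\min_z\ f(\varphi(z))\quad\text{s.t.}\quad G(z)\le 0,\ H(z)=0.
\end{equation}
Here $\varphi$ maps the feasible set $Z$ of (\ref{Q}) onto $S$. It may be a projection that forgets auxiliary variables, or a nonlinear parametrization. Our motivating example is the cardinality constrained optimization problem (CCOP), in which $S=\{x\mid \|x\|_0\le s\}$ consists of the vectors with at most $s$ nonzero entries and $1\le s<n$. Complementarity, vanishing and switching constraints give further examples.

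One would like (\ref{Q}) to have two properties. Its local minimizers should correspond to those of (\ref{P}). It should also satisfy a standard constraint qualification, so that multiplier rules, exact penalization and the usual convergence theory apply.

For CCOP, Burdakov et al.\ \cite{BKS} proposed the constraints $x_iy_i=0$, $0\le y_i\le1$, $\sum_iy_i\ge n-s$, and observed that they can create local minimizers. Most standard constraint qualifications can fail as well. \v{C}ervinka et al.\ \cite{CKS} developed tailored ones, and L\"ammel and Shikhman \cite{LS} analyzed the global structure of this reformulation. Xiao and Ye \cite{XiaoYe} point to the loss of local equivalence and stay in the original variables. They regard CCOP as a mathematical program with disjunctive subspaces constraints (MPDSC) and, building on Xu and Ye \cite{XuYe}, obtain error bounds from a disjunctive version of RCPLD. This leaves open whether the defects belong to one reformulation or to the constraint itself.

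Artificial local minimizers arise from auxiliary variables in many other models; see Benko and Mehlitz \cite{BM}. Levin et al.\ \cite{LKB} showed that a given parametrization creates none exactly when it is an open map, and asked what can obstruct the existence of such parametrizations. Fernando \cite{Fer} and Bierstone and Parusi\'nski \cite{BP} represent semialgebraic and subanalytic sets as images of manifolds, without requiring openness. Walsh \cite{Walsh} constructed open maps from manifolds onto arbitrary compact connected polyhedra, but these maps are only continuous. Andreani et al.\ \cite{ARS} studied when a system can be reduced, in the same variables, to one satisfying the Mangasarian--Fromovitz condition. To our knowledge, the sets for which both properties can be obtained have not been characterized.

Our results concern reformulations whose data are semialgebraic and of class $C^k$, for any fixed finite $k\ge2$. The numbers of variables and constraints are unrestricted.
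\begin{itemize}
\item[(i)] We prove that $S$ has a locally equivalent reformulation satisfying MSCQ if and only if no relatively open part of $S$ splits into three open pieces and their common boundary (Theorem \ref{thm-mscq}). It has one satisfying RCPLD, or equivalently LICQ, if and only if in addition no subset of codimension at least two separates $S$ locally (Theorem \ref{thm-licq}). Both conditions can be read off from any triangulation of $S$. An error bound with exponent above $1/2$ is as restrictive as MSCQ, whereas the exponent $1/2$ and the Abadie condition can each be achieved for every $S$ (Proposition \ref{prop-always}).
\item[(ii)] For the unions of subspaces that define MPDSC we reduce these conditions to linear algebra (Theorem \ref{thm-sub}). For CCOP we show that every reformulation satisfying MSCQ has spurious local minimizers for objectives of the form $\|x-b\|^2$ (Theorem \ref{thm-ccop}). This fails for arbitrary $C^\infty$ data (Proposition \ref{prop-wild}), so a tameness assumption cannot be avoided.
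\end{itemize}
The positive results are existence theorems. We do not bound the size of (\ref{Q}), and (\ref{Q}) may have additional stationary points, as is usual for parametrizations of singular sets \cite[Theorem 2.4]{LKB}.

Section \ref{s2} contains the definitions and the geometric tools. Section \ref{s3} proves the characterizations, and Section \ref{s4} specializes them to MPDSC and CCOP.

\section{Notation and preliminary results}\label{s2}
Norms are Euclidean. We write $d_Z$ for the distance to $Z$, $\cl A$ for the closure of $A$, $\dim_xS$ for the local dimension of $S$ at $x$, and $\Sp^l$ for the unit sphere of $\R^{l+1}$. We put $t_\pm:=\max\{\pm t,0\}$. An integer $k\ge2$ is fixed, and \emph{smooth} always means semialgebraic and of class $C^k$. For basic semialgebraic geometry we refer to \cite{BCR,DM}.

\subsection{Reformulations and constraint qualifications}
\begin{definition}
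A reformulation of $S$ consists of smooth maps $G,H,\varphi$ on some $\R^N$ such that $\varphi$ maps $Z:=\{z\mid G(z)\le0,\ H(z)=0\}$ onto $S$. It is locally equivalent if, for every continuous $f$ and every $z\in Z$, the point $z$ is a local minimizer of \emph{(\ref{Q})} exactly when $\varphi(z)$ is a local minimizer of \emph{(\ref{P})}. It is proper if preimages of compact sets under $\varphi|_Z$ are compact.
\end{definition}

The next criterion is due to Levin et al.\ \cite[Theorem 2.3]{LKB}. We include the short proof available in our setting.

\begin{proposition}\label{prop-open}
A reformulation is locally equivalent if and only if $\varphi:Z\to S$ is an open map.
\end{proposition}
\begin{proof}
Sufficiency is clear. If $\varphi$ is not open, some $z\in Z$ has a compact neighborhood $U$ in $Z$ such that $\varphi(U)$ is not a neighborhood of $\varphi(z)$ in $S$. Take a $C^\infty$ function $f\le0$ with zero set $\varphi(U)$. Then $z$ is a local minimizer and $\varphi(z)$ is not.
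\end{proof}

Let $\res(z):=\sum_i (G_i(z))_++\sum_i|H_i(z)|$, and let $L(z)$ be the linearization cone of (\ref{Q}) at $z\in Z$. Denote by $\mathcal J_-(z)$ the set of active indices $i$ for which $\nabla G_i(z)$ is orthogonal to $L(z)$.

\begin{definition}
Let $z\in Z$.
\begin{itemize}
\item[\emph{(a)}] The error bound with exponent $\gamma\in(0,1]$ holds at $z$ if $d_Z\le\alpha\res^\gamma$ near $z$ for some $\alpha>0$. For $\gamma=1$ this is MSCQ.
\item[\emph{(b)}] The constant rank of the subspace component condition (CRSC) holds at $z$ if the family formed by all $\nabla H_i$ and the $\nabla G_i$, $i\in\mathcal J_-(z)$, has constant rank near $z$.
\item[\emph{(c)}] The Abadie condition holds at $z$ if $L(z)$ is the tangent cone to $Z$ at $z$.
\end{itemize}
A reformulation satisfies a condition if the condition holds at every point of $Z$.
\end{definition}
With the usual abbreviations, one has \cite{AHSS1,AHSS2}
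\begin{equation}\label{chain}
\text{LICQ}\Rightarrow\text{MFCQ}\Rightarrow\text{CPLD}\Rightarrow\text{RCPLD}\Rightarrow\text{CRSC}\Rightarrow\text{MSCQ}\Rightarrow\text{Abadie},
\end{equation}
and CRCQ lies between LICQ and CPLD. Nothing else about the intermediate conditions will be needed.

\begin{lemma}\label{lem-crsc}
If CRSC holds at $z$, then $Z$ is near $z$ a topological manifold, possibly with boundary.
\end{lemma}
\begin{proof}
By \cite[Section 5]{AHSS2}, the functions $G_i$, $i\in\mathcal J_-(z)$, vanish on $Z$ near $z$. By the constant rank theorem, their common zero set with $H$ is near $z$ a submanifold whose tangent space contains $L(z)$. Adding suitable elements of $L(z)$ gives a direction $d$ with $\nabla G_i(z)^Td<0$ for all other active $i$. If there are no such $i$, then $Z$ fills the submanifold. Otherwise take a chart with $d$ as last coordinate direction. In it each remaining active inequality, and hence $Z$, describes the epigraph of a continuous function.
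\end{proof}

\subsection{Branchings and triangulations}
\begin{definition}\label{def-br}
A $q$-fold branching of a semialgebraic set $Y$ consists of pairwise disjoint semialgebraic subsets $A,V_1,\dots,V_q$ of $Y$ such that each $V_i$ and the union $V:=A\cup V_1\cup\dots\cup V_q$ are open in $Y$, and
\[
\emptyset\ne A\subseteq\cl V_i,\qquad i=1,\dots,q.
\]
A pinch is a $2$-fold branching with $\dim_xY\ge\dim A+2$ for all $x\in A$.
\end{definition}
For instance, two crossing lines have a $4$-fold branching, and two planes meeting in a single point have a pinch. A branching can be restricted to any open semialgebraic set that meets $A$, and merging pieces lowers $q$. The preimage of a branching under a continuous open semialgebraic surjection is again a branching.

Let $K$ be a finite simplicial complex, viewed as a family of nonempty subsets of a vertex set $\mathcal V$. We put
\[
|K|:=\Big\{x\in\R_+^{\mathcal V}\ \Big|\ \sum_vx_v=1,\ \supp x\in K\Big\},\qquad \sigma^\circ:=\{x\in|K|\mid\supp x=\sigma\}.
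\]
The star of $\sigma\in K$ is the open set $\{x\in|K|\mid\supp x\supseteq\sigma\}$. Its link is the complex $\lk\sigma:=\{\rho\in K\mid\rho\cap\sigma=\emptyset,\ \rho\cup\sigma\in K\}$. To cover unbounded sets we distinguish a vertex $\infty$ and write $|K|^*$ for $|K|$ with this vertex deleted. A \emph{triangulation} of $S$ is a semialgebraic homeomorphism $\psi:|K|^*\to S$. By its \emph{links} we mean the links of the simplices $\sigma\ne\{\infty\}$.

\begin{lemma}\label{lem-link}
If some link of a triangulation has at least three connected components, then $S$ has a $3$-fold branching. If some link is disconnected and has positive dimension, then $S$ has a pinch.
\end{lemma}
\begin{proof}
Take $A=\sigma^\circ$ and let $V$ be the star of $\sigma$. Then $V\setminus A$ is homeomorphic to $\sigma^\circ\times(0,1)\times|\lk\sigma|$, and each of its components has $A$ in its closure. The local dimension along $A$ is $\dim\sigma+1+\dim\lk\sigma$.
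\end{proof}

\subsection{Tools from semialgebraic geometry}
A \emph{manifold} is a Hausdorff space with finitely many charts onto open semialgebraic subsets of one $\R^e$ and with smooth transition maps. In particular it has no boundary. We use the following known results.
\begin{itemize}
\item[(F1)] Every manifold is smoothly diffeomorphic to a closed semialgebraic $C^k$ submanifold of a Euclidean space \cite[Chapter III]{Shiota}.
\item[(F2)] For semialgebraic sets $C\subseteq O\subseteq\R^N$ with $C$ closed and $O$ open, there is a smooth function $\R^N\to[0,1]$ equal to $1$ on $C$ and supported in $O$. For a closed semialgebraic $C^{k+1}$ submanifold $M$, there is a smooth $\varepsilon:M\to(0,1]$ such that $(m,\nu)\mapsto m+\nu$ is a smooth diffeomorphism from the normal vectors with $\|\nu\|<\varepsilon(m)$ onto an open set \cite{DM,Esc}.
\item[(F3)] A proper smooth submersion from a manifold onto $\R^l$ is, up to a smooth diffeomorphism, the projection $\R^l\times X\to\R^l$ with $X$ a compact manifold (Escribano \cite{Esc}, extending Coste and Shiota \cite{CS}).
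\item[(F4)] Every compact semialgebraic set is the image of a finite Euclidean simplicial complex under a homeomorphism that extends smoothly to a neighborhood of the complex. Finitely many given semialgebraic subsets can be made unions of images of open simplices (Paw{\l}ucki \cite{Paw}).
\end{itemize}
Place $S$ in $\Sp^n$ by inverse stereographic projection, add the pole, and apply (F4). This gives a triangulation $\psi$ of $S$ that is smooth on a neighborhood of $|K|^*$ and compatible with any given finite family of semialgebraic subsets. We call it a \emph{smooth triangulation}.

\begin{lemma}\label{lem-flat}
Let $\tau\ge0$ be a continuous semialgebraic function on a manifold. Suppose that $\tau$ and a function $\phi$ are smooth on $\{\tau>0\}$. Then $\tau^N\phi$, extended by zero, is smooth for all large integers $N$.
\end{lemma}
\begin{proof}
Work in one of the finitely many charts. On $\{\tau>0\}$, each derivative of $\tau^N\phi$ of order at most $k$ is a linear combination of functions $\tau^{N-k}\phi_j$, where the finitely many $\phi_j$ are continuous, semialgebraic and independent of $N$. For large $N$ these functions extend continuously by zero \cite[Proposition 2.6.4]{BCR}. Apply the mean value theorem on a segment, starting from its last point in $\{\tau=0\}$. It shows that the extended derivatives of order less than $k$ are differentiable on $\{\tau=0\}$ with derivative zero.
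\end{proof}

\section{Locally equivalent reformulations of semialgebraic sets}\label{s3}
\subsection{Necessary conditions}
An error bound makes the feasible set nearly convex at small scales, in the spirit of Shapiro \cite{Shapiro}. We show that this rules out three pieces with a common boundary.

\begin{proposition}\label{prop-nec1}
Suppose that at every point of $Z$ an error bound holds with some exponent $\gamma>1/2$. Then $Z$ has no $3$-fold branching. Hence neither has any image of $Z$ under a continuous open semialgebraic surjection.
\end{proposition}
\begin{proof}
Let $A,V_1,V_2,V_3$ be a branching of $Z$. Choose a small ball $B$ centered in $A$ in which $A$ is a $C^2$ submanifold and on which the nearest point projection $\pi$ onto $A$ is single-valued and continuous. The functions
\[
\varrho_i(a):=\min\big\{1,\ \inf\{\|z-a\|\mid z\in V_i\cap B,\ \pi(z)=a\}\big\},\qquad i=1,2,3,
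\]
are semialgebraic on $A\cap B$, so they have a common point of continuity $a$. Take $z^j\in V_i$ with $z^j\to a$. Then $\pi(z^j)\to a$ and $\varrho_i(\pi(z^j))\to0$, so $\varrho_i(a)=0$. A semialgebraic subset of $(0,\infty)$ with infimum zero contains an interval $(0,t_0)$. Thus for every small $t>0$ there are $z_i\in V_i$ such that $z_i-a$ is normal to $A$ at $a$ and has length $t$.

Since $\|\sum_i(z_i-a)\|^2\ge0$, two of these vectors, say the first two, have inner product at least $-t^2/2$. The segment $[z_1,z_2]$ then lies in the normal space through $a$, at distance at least $t/2$ from $a$. For small $t$ its distance from $A$ exceeds $t/4$.

For $z,z'\in Z$ near $a$, Taylor's formula gives $\res(\frac{z+z'}2)=O(\|z-z'\|^2)$. As $2\gamma>1$, the error bound yields
\begin{equation}\label{mid}
d_Z\Big(\frac{z+z'}{2}\Big)\le\frac1{20}\|z-z'\|\qquad\text{for all }z,z'\in Z\text{ near }a.
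\end{equation}
Start from $[z_1,z_2]$ and repeatedly replace the midpoint of every edge by a nearest point of $Z$. After $j$ rounds the edges have length at most $2t(11/20)^j$, and the next round moves the polygon by at most $1/20$ of this amount. The total displacement is at most $2t/9$, so for small $t$ estimate (\ref{mid}) applies throughout. The polygons converge uniformly to a path in $Z$ from $z_1$ to $z_2$. This path avoids $A$ and stays in $V$, which is impossible because $V_1,V_2,V_3$ are disjoint and open.
\end{proof}

\begin{proposition}\label{prop-nec2}
Let $Z$ be a semialgebraic set that is locally a topological manifold, possibly with boundary. If $\varphi:Z\to S$ is a continuous open semialgebraic surjection, then $S$ has no pinch.
\end{proposition}
\begin{proof}
Let $A,V_1,V_2$ be a pinch. Identify $S$ with $|K|^*$ by a triangulation compatible with $A$, and let $\sigma_0^\circ$ be an open simplex of maximal dimension in $A$. Then $A$ meets the star of $\sigma_0$ only in $\sigma_0^\circ$. By the definition of a pinch there are simplices $\sigma_0\subsetneq\sigma_1\subsetneq\sigma_2$.

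Take $z\in\varphi^{-1}(\sigma_0^\circ)$ and a connected open semialgebraic neighborhood $U$ of $z$ in $Z$ that is mapped into both $V$ and the star of $\sigma_0$. Put $A_i:=U\cap\varphi^{-1}(\sigma_i^\circ)$. Openness gives $A_i\subseteq(\cl A_{i+1})\setminus A_{i+1}$ for $i=0,1$. The frontier of a nonempty semialgebraic set has smaller dimension than the set, so $\dim A_0\le\dim U-2$. A subset of codimension at least two does not separate a connected manifold \cite[Chapter IV]{HW}, and the same follows for $U$ because its manifold interior is dense and connected. But $U\setminus A_0$ is split by the preimages of $V_1$ and $V_2$, and both meet $U$ since $\varphi$ is open. This is a contradiction.
\end{proof}

\subsection{Towers and blocks}
We turn to the construction of reformulations. The following example shows how MSCQ can accommodate a pinch.

\begin{example}\label{ex-van}
The vanishing constraint set $S=\{x\in\R^2\mid x_2\ge0,\ x_1x_2\le0\}$ is a quadrant with a ray attached at its corner, so it has a pinch at the origin. The system $0\le w\le t_+^{k+1}$ satisfies MSCQ, because any violation can be repaired by changing $w$ alone. The map $\varphi(t,w)=(t_-^{k+1}-w,\ t_+^{k+1}-w)$ is a homeomorphism from its feasible set onto $S$.
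\end{example}

In general we shall iterate constraints of this kind.

\begin{definition}
A tower of height $J\ge0$ over a manifold $M$ is a set
\[
Z=\{(m,w)\in M\times\R^J\mid 0\le w_i\le\delta_i(m,w_1,\dots,w_{i-1}),\ i=1,\dots,J\},
\]
where each $\delta_i$ is smooth and nonnegative on all of $M\times\R^{i-1}$.
\end{definition}
A tower contains $M\times\{0\}$, and its projection to $M$ is proper.

\begin{lemma}\label{lem-eq}
Let $Z$ be a tower over a manifold $M$ of class $C^{k+1}$. There is a smooth system
\begin{equation}\label{tower}
H(\zeta)=0,\qquad 0\le w_i\le\tilde\delta_i(\zeta,w_1,\dots,w_{i-1}),\quad i=1,\dots,J,
\end{equation}
with scalar $H$ and $\tilde\delta_i\ge0$, that satisfies MSCQ, and LICQ if $J=0$. Its feasible set is mapped onto $Z$ by a proper open map that extends smoothly to a neighborhood.
\end{lemma}
\begin{proof}
By (F1), embed $M$ as a closed submanifold of positive codimension. Let $\pi$ be the projection of the tubular neighborhood in (F2), and put $\varrho(\zeta):=\|\zeta-\pi(\zeta)\|^2/\varepsilon(\pi(\zeta))^2$. The set $\{\varrho\le1/2\}$ is closed. Let $H$ be a smooth function of $\varrho$ whose only zero is a simple zero at $\varrho=1/4$ and which equals $1$ for $\varrho\ge1/2$. Extend it by $1$. Then $\nabla H\neq0$ on $\{H=0\}$, and $\pi$ makes this set a sphere bundle over $M$. Let $\tilde\delta_i$ be $\delta_i(\pi(\zeta),\cdot)$ times a cutoff function of $\zeta$ that equals $1$ on $\{H=0\}$. The required map is $(\zeta,w)\mapsto(\pi(\zeta),w)$.

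To verify MSCQ, let $(\zeta,w)$ be close to a feasible point. Move $\zeta$ by $O(|H(\zeta)|)$ to a zero $\bar\zeta$ of $H$. For $i=1,\dots,J$ let $\bar w_i$ be the projection of $w_i$ onto the nonempty interval $[0,\tilde\delta_i(\bar\zeta,\bar w_1,\dots,\bar w_{i-1})]$. Since $\tilde\delta_i$ is locally Lipschitz, induction gives $|w_i-\bar w_i|=O(\res(\zeta,w))$.
\end{proof}

Openness requires that every point lying over a singularity of $S$ can be moved in all directions of the link. The next lemma supplies these motions.

\begin{lemma}\label{lem-sweep}
For every compact connected manifold $X$ there is a smooth map $\R^a\times X\to X$, $(\theta,u)\mapsto\Gamma_\theta(u)$, such that each $\Gamma_\theta$ is a diffeomorphism and $\Gamma_0$ is the identity. Moreover, for each $u$ the map $\theta\mapsto\Gamma_\theta(u)$ is a submersion and sends $[0,1]^a$ onto $X$.
\end{lemma}
\begin{proof}
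We may assume $e:=\dim X\ge1$. Choose finitely many smooth functions $\chi_i\ge0$, each compactly supported in a chart, such that the sets $\{\chi_i=1\}$ cover $X$. For $\theta',\theta''\in\R^e$ consider in the $i$th chart the map
\[
u\mapsto u+c\,\chi_i(u)\frac{\theta'-\theta''}{\sqrt{1+\|\theta'-\theta''\|^2}},
\]
extended by the identity. For small $c>0$ these maps are diffeomorphisms. Compose them over all $i$, with independent parameters. By compactness there is $\eta>0$ such that parameters in the unit cube can move any point to any point within distance $\eta$, for a fixed metric. Since $X$ is compact and connected, any two points are joined by an $\eta$-chain of bounded length. So a sufficiently long repetition of the composition, again with independent parameters, has the surjectivity property.

In this composition some factor is applied at a point where its $\chi_i$ is positive. Otherwise $u$ would never move and all $\chi_i(u)$ would vanish. The derivative with respect to the parameters of that factor is surjective, which gives the submersion property.
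\end{proof}

We now build the piece that will be glued in over a simplex.

\begin{lemma}\label{lem-block}
Let $X$ be a compact manifold with one or two components. There are a compact connected manifold $F$, a manifold $W$, a proper smooth function $t:W\to[0,1)$, and maps
\[
\Xi_\theta=(t,\xi_\theta):W_+\to(0,1)\times X,\qquad\theta\in\R^a,
\]
jointly smooth in $\theta$ and the point, with the following properties. Here $W_+:=\{t>0\}$ and $W_0:=\{t=0\}$.
\begin{itemize}
\item[\emph{(B1)}] The set $\{t>1/2\}$ is diffeomorphic to $(1/2,1)\times X\times F$ in such a way that every $\Xi_\theta$ is the projection there.
\item[\emph{(B2)}] Every $\Xi_\theta$ is open. The set $W_0$ and all fibers of $\Xi_0$ are nonempty and connected.
\item[\emph{(B3)}] For every open set $O$ meeting $W_0$ there is $\eta>0$ with $(0,\eta)\times X\subseteq\bigcup_{\theta\in[0,1]^a}\Xi_\theta(O\cap W_+)$.
\end{itemize}
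If $X$ is connected, one can take $a=0$. If $X$ consists of two points, one can take $a=0$ and $F$ a point.
\end{lemma}
\begin{proof}
\emph{Case 1: $X$ is connected.} Let $\Gamma$ be given by Lemma \ref{lem-sweep}. Choose $l\ge1$ and a linear map $\Lambda$ such that $\Lambda(\Sp^l)$ contains the unit cube of the parameter space of $\Gamma$. Put $F:=\Sp^l$, $a:=0$ and
\[
W:=X\times\{v\in\R^{l+1}\mid\|v\|<1\},\qquad t(u,v):=\|v\|^2,\qquad\xi(u,v):=\Gamma_{\Lambda v/\|v\|}(u).
\]
The map $(t,\xi,v/\|v\|)$ is a diffeomorphism from $W_+$ onto $(0,1)\times X\times\Sp^l$, and $W_0=X\times\{0\}$. This gives (B1) and (B2). Fixing $u$ and varying $v$ gives (B3).

\emph{Case 2: $X$ consists of two points.} Take $W:=(-1,1)$ and $t(v):=v^2$, and let $\xi$ be given by the sign of $v$.

\emph{Case 3: $X$ has two components $X_1,X_2$ of dimension $e\ge1$.} A compact connected manifold carries a Morse function with exactly one local minimizer \cite{Morse}. This property survives $C^2$ approximation by a polynomial. Hence there is a smooth $\mu_i:X_i\to\R_+$ whose only local minimizer $o_i$ is nondegenerate and has value $0$. Define
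\[
Q_i:=(X_i\times\R^2)\setminus\{(o_i,0)\},\qquad h_i:Q_i\to(0,\infty),\quad h_i(u,v):=\mu_i(u)+\|v\|^2.
\]
The map $h_i$ is proper and onto. It has no local extremum, so it is open. The sublevel sets of $\mu_i$ are connected, since each of their components contains a local minimizer. A level set of $h_i$ projects onto such a sublevel set with circles or points as fibers, so it is connected too.

In a chart centered at $(o_i,0)$, with coordinate $\zeta$, the function $h_i$ is strongly convex near $0$. So for small $\epsilon>0$ the map $(h_i,\zeta/\|\zeta\|)$ identifies $\{h_i<\epsilon\}$ with $(0,\epsilon)\times\Sp^{e+1}$. For large $C$ the map $(h_i,u,v/\|v\|)$ identifies $\{h_i>C\}$ with $(C,\infty)\times X_i\times\Sp^1$. Put $F:=\Sp^{e+1}$ and
\[
W_+:=(X_1\times Q_2)\sqcup(X_2\times Q_1),\qquad t:=\frac{\epsilon}{\epsilon+h_{3-i}}\quad\text{on }X_i\times Q_{3-i}.
\]
For small $t_0$, the set $\{t<t_0\}$ in either part is a copy of $(0,t_0)\times X_1\times X_2\times\Sp^1$. Obtain $W$ by gluing these two copies, through $t=\nu^2$, to the halves $\nu>0$ and $\nu<0$ of
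\[
\{\nu\in\R\mid\nu^2<t_0\}\times X_1\times X_2\times\Sp^1.
\]
Then $t$ is smooth and proper, and $W_0=X_1\times X_2\times\Sp^1$.

Let $\Gamma^1,\Gamma^2$ be given by Lemma \ref{lem-sweep} for $X_1,X_2$, with idle parameters added so that both use $\R^a$. Let $\lambda$ be smooth, equal to $1$ near $0$ and equal to $0$ on $[1/2,1)$. For $(u,q)\in X_i\times Q_{3-i}$ put $\xi_\theta(u,q):=\Gamma^i_{\lambda(t)\theta}(u)$. Then (B1) holds. The map $\Xi_0=(t,u)$ is open with nonempty connected fibers, and $\Xi_\theta$ differs from it by a homeomorphism of $(0,1)\times X$. This gives (B2). For (B3), start at a point of $W_0$ and vary only $\nu$ and $\theta$. Positive $\nu$ sweeps out $X_1$ and negative $\nu$ sweeps out $X_2$.
\end{proof}

\subsection{Construction of an open map}
\begin{proposition}\label{prop-main}
Suppose that $\lk\sigma$ has at most two components for every $\sigma\ne\{\infty\}$ in $K$. Then there are a tower $Z\subseteq M\times\R^J$ and a smooth map $y:M\times\R^J\to|K|^*$ whose restriction to $Z$ is proper, open and onto. If each of these links that has two components consists of two points, one can take $J=0$.
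\end{proposition}

We fill in the simplices in order of decreasing dimension. This scheme is familiar from topological resolution of singularities \cite{Sullivan}. Here the dimension of the source is allowed to grow, and the blocks keep the map open.

\begin{proof}
\emph{Step 1: tubes.} Fix a small $c\in(0,1/2]$. For $x$ in the star of $\sigma$, the vector $x_\sigma:=(x_v)_{v\in\sigma}$ has a unique representation
\[
x_\sigma=\beta_\sigma(p,t):=\Big(1-ct\prod_{v\in\sigma}p_v\Big)p,\qquad p\in\sigma^\circ,\ t\ge0.
\]
Let $T_\sigma$ be the open neighborhood $\{t<1\}$ of $\sigma^\circ=\{t=0\}$. Whether $x\in|K|$ belongs to $T_\sigma$ depends only on $x_\sigma$. The tubes have three properties.
\begin{itemize}
\item[(T1)] The map $(p,t):T_\sigma\to\sigma^\circ\times[0,1)$ is proper, and $T_\sigma\setminus\sigma^\circ\cong\sigma^\circ\times(0,1)\times|\lk\sigma|$. Taking the closure of $C_\sigma:=\{t\le1/2\}$ adds only points of proper faces of $\sigma$.
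\item[(T2)] If $T_\rho\cap T_\sigma\ne\emptyset$, then $\rho\subseteq\sigma$ or $\sigma\subseteq\rho$.
\item[(T3)] For $\rho\subsetneq\sigma$ and $t\in[0,1]$, the map $p\mapsto\beta_\sigma(p,t)_\rho$ is a submersion from $\sigma^\circ$ to $\R^\rho$.
\end{itemize}
Indeed, the coordinates outside $\sigma$ add up to $ct\prod p_v$, which gives (T1). On $T_\sigma$ this sum is less than $c\min p_v\le\min_{v\in\sigma}x_v$, which gives (T2). Property (T3) holds on the closed simplex for $c=0$, hence for small $c$ by compactness.

\emph{Step 2: the induction hypothesis.} We treat the simplices other than $\{\infty\}$ one at a time, in order of nonincreasing dimension. Let $\Omega$ be the union of the sets $\sigma^\circ$ treated so far. It is open in $|K|$. We maintain a tower $Z\subseteq M\times\R^J$ and a continuous semialgebraic map $y:M\times\R^J\to\Omega$ such that, with $y^0:=y(\cdot,0)$, the following hold.
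\begin{itemize}
\item[(M1)] Each coordinate $y_v$ is smooth on $\{y_v>0\}$.
\item[(M2)] The map $y|_Z$ is open and onto $\Omega$.
\item[(M3)] The map $y^0:M\to\Omega$ is proper, with nonempty connected fibers.
\item[(M4)] Let $\rho$ be untreated, possibly $\rho=\{\infty\}$. If $y(m,w)\in T_\rho$ for some $w$, then $y_\rho(m,\cdot)$ is constant and $y^0_\rho$ is a submersion at $m$.
\end{itemize}
Initially $M$ and $\Omega$ are empty and $J=0$. Let $\sigma$ be the next simplex and $\Omega':=\Omega\cup\sigma^\circ$. Then $T_\sigma\cap\Omega=T_\sigma\setminus\sigma^\circ$. By (T2) and the chosen order,
\begin{equation}\label{nested}
\text{every untreated }\rho\ne\sigma\text{ satisfies }\rho\subsetneq\sigma\text{ or }T_\rho\cap T_\sigma=\emptyset.
\end{equation}
If $\lk\sigma$ is empty, then $\sigma^\circ$ is open and closed in $\Omega'$. We add to $M$ the component $\sigma^\circ\times(\Sp^1)^e$, where $e=\dim M-\dim\sigma$, and $e=0$ for the first simplex. On it we put $\delta_i:=0$ and $y:=p$. Conditions (M1)--(M3) are clear, and (M4) follows from (\ref{nested}) and (T3). From now on let $\lk\sigma$ be nonempty.

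\emph{Step 3: the new manifold.} Put $M_\sigma:=(y^0)^{-1}(T_\sigma)$. By (M3), (M4) and (T1), the map $(p,t)\circ y^0$ is a proper smooth submersion from $M_\sigma$ onto $\sigma^\circ\times(0,1)$, a set smoothly diffeomorphic to a Euclidean space. By (F3) we may write
\[
M_\sigma=\sigma^\circ\times(0,1)\times X.
\]
Preimages of connected sets under a proper map with nonempty connected fibers are connected. So $X$ has as many components as $\lk\sigma$, and Lemma \ref{lem-block} applies to it.

By (T1), $C_\sigma$ is closed in $\Omega'$, so $M_{\rm out}:=(y^0)^{-1}(\Omega\setminus C_\sigma)$ is open. Using (B1), glue
\[
M':=(M_{\rm out}\times F)\ \cup\ (\sigma^\circ\times W)\qquad\text{along}\qquad\sigma^\circ\times(1/2,1)\times X\times F.
\]
Let $M'_0:=\sigma^\circ\times W_0$ and $M'_+:=M'\setminus M'_0$. Define $\Pi_\theta:M'_+\to M$ as the projection on the first piece and as ${\rm id}\times\Xi_\theta$ on the second. These maps are jointly smooth, and each is open. The map $\Pi_0$ is proper with nonempty connected fibers, as one sees separately over $M_{\rm out}$ and $M_\sigma$.

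The map $M'\to\Omega'$ given by $y^0\circ\Pi_0$ on $M'_+$ and by $p$ on $M'_0$ is continuous. The two pieces of $M'$ are the full preimages of the open sets $\Omega'\setminus C_\sigma$ and $T_\sigma$. Hence $M'$ is Hausdorff, and so it is a manifold.

\emph{Step 4: the new tower.} The set
\[
\hat Z:=\{(m',\theta,w)\in M'_+\times[0,1]^a\times\R^J\mid(\Pi_\theta(m'),w)\in Z\}
\]
is a tower of height $J':=a+J$ over $M'_+$, with functions $\hat\delta_1,\dots,\hat\delta_{J'}$. We shrink its fibers to points over $M'_0$. Choose a smooth $\tau:M'\to[0,1]$ with zero set $M'_0$, for example a suitable function of $t$ that equals $1$ for $t\ge1/2$, extended by $1$. By Lemma \ref{lem-flat} we can successively choose integers $N_1,\dots,N_{J'}$ such that the functions
\[
\delta'_i(m',w_1',\dots,w'_{i-1}):=\tau^{N_i}\hat\delta_i\big(m',\tau^{-N_1}w'_1,\dots,\tau^{-N_{i-1}}w'_{i-1}\big),\qquad\tau=\tau(m'),
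\]
extended by zero, are smooth on $M'\times\R^{i-1}$. They define a tower $Z'$ over $M'$ whose fibers over $M'_0$ are $\{0\}$. Over $M'_+$ it is the image of $\hat Z$ under the rescaling $D(m'):={\rm diag}(\tau(m')^{N_i})$. Define $y'$ on $M'\times\R^{J'}$ by
\[
y'\big(m',D(m')(\theta,w)\big):=y(\Pi_\theta(m'),w)\quad\text{for }m'\in M'_+,\qquad y'\big((p,\omega),w'\big):=p\quad\text{for }(p,\omega)\in M'_0.
\]
By (M4) for $\sigma$,
\begin{equation}\label{ysigma}
y'_\sigma\big((p,\omega),w'\big)=\beta_\sigma(p,t(\omega))\qquad\text{on }\sigma^\circ\times W\times\R^{J'}.
\end{equation}

\emph{Step 5: verification.} On the set in (\ref{ysigma}), the coordinates in $\sigma$ are smooth. The other coordinates are nonnegative with sum $ct\prod p_v$, so they are continuous and zero over $M'_0$. Thus $y'$ is continuous and (M1) holds.

Over $\Omega$, the map $y'^{\,0}=y^0\circ\Pi_0$ is proper with nonempty connected fibers. Its fiber over $p\in\sigma^\circ$ is $\{p\}\times W_0$. It is proper over $T_\sigma$ because $t:W\to[0,1)$ is proper. Since $\Omega$ and $T_\sigma$ form an open cover of $\Omega'$, (M3) follows.

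Condition (M4) is inherited on $M_{\rm out}\times F$. On $\sigma^\circ\times W$ it follows from (\ref{nested}), (\ref{ysigma}) and (T3).

It remains to check (M2). Surjectivity follows from (M3). For fixed $\theta$, the map $(m',w)\mapsto(\Pi_\theta(m'),w)$ is open, and it stays open when restricted to the full preimage of $Z$. Hence $\hat Z\to Z$ is open, and $y'|_{Z'}$ is open at all points over $M'_+$.

Now consider a point $((p,\omega),0)\in Z'$ with $\omega\in W_0$. The projection $Z'\to M'$ is proper and this point is a whole fiber. So each of its neighborhoods contains all points of $Z'$ over some open neighborhood $O_1\times O$ of $(p,\omega)$. Take $\eta$ from (B3). The points $x\in T_\sigma$ with coordinates $(p_1,t_1)\in O_1\times[0,\eta)$ form a neighborhood of $p$, and we claim that all of them are attained. If $t_1=0$, then $x=y'((p_1,\omega),0)$. If $t_1>0$, write $x=y(m,w)$ with $(m,w)\in Z$. By (M4) we have $m=(p_1,t_1,u)$ for some $u\in X$. By (B3), $m=\Pi_\theta(m')$ for some $m'\in O_1\times O$ and $\theta\in[0,1]^a$. Then $(m',D(m')(\theta,w))$ belongs to $Z'$ and is mapped to $x$. This proves (M2) and completes the inductive step.

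\emph{Step 6: conclusion.} In the end $\Omega=|K|^*$. For $0<\eta<c$, condition (M4) for $\{\infty\}$ shows that $y_\infty(m,w)\le1-\eta$ exactly when $y^0_\infty(m)\le1-\eta$. With (M3) and the properness of $Z\to M$, this makes $y|_Z$ proper. Now compose $y$ with the homeomorphism $x\mapsto(x_v^N/\sum_ux_u^N)_v$ of $|K|^*$. For large $N$ the result is smooth by (M1) and Lemma \ref{lem-flat}. This proves the first assertion.

Suppose finally that every link with two components consists of two points. We claim that the local dimension is constant on the star of each $\sigma\ne\{\infty\}$. By downward induction it is locally constant on the star with $\sigma^\circ$ removed. That set is empty, connected, or a union of two open simplices of equal dimension, and the claim follows. We may treat the components of $|K|^*$ separately, and afterwards multiply the resulting manifolds by tori to equalize their dimensions. So assume that $|K|^*$ has constant dimension $d$.

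Links with two components then occur only for $(d-1)$-simplices, and we treat these immediately after the $d$-simplices. During these steps $\dim M=d$, so $X$ consists of two points and Lemma \ref{lem-block} allows $a=0$ with $F$ a point. In all later steps $X$ is connected and again $a=0$. Hence $J=0$.
\end{proof}

\subsection{Characterizations for MSCQ and RCPLD}
\begin{theorem}\label{thm-mscq}
For a nonempty closed semialgebraic set $S$, the following are equivalent.
\begin{itemize}
\item[\emph{(i)}] $S$ has a proper locally equivalent reformulation satisfying MSCQ.
\item[\emph{(ii)}] $S$ has a locally equivalent reformulation that satisfies, at every feasible point, an error bound with some exponent $\gamma>1/2$.
\item[\emph{(iii)}] $S$ has no $3$-fold branching.
\item[\emph{(iv)}] In some, or equivalently every, triangulation of $S$, each link has at most two connected components.
\end{itemize}
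\end{theorem}

\begin{theorem}\label{thm-licq}
For a nonempty closed semialgebraic set $S$, the following are equivalent.
\begin{itemize}
\item[\emph{(i)}] $S$ has a proper locally equivalent reformulation that consists of one equality constraint and satisfies LICQ.
\item[\emph{(ii)}] $S$ has a locally equivalent reformulation satisfying CRSC. In view of \emph{(\ref{chain})}, CRSC may be replaced here by RCPLD, CPLD, CRCQ or MFCQ.
\item[\emph{(iii)}] $S$ has neither a $3$-fold branching nor a pinch.
\item[\emph{(iv)}] In some, or equivalently every, triangulation of $S$, each link is empty, is connected, or consists of two points.
\end{itemize}
If $S$ is compact and connected, these conditions hold if and only if $S$ has a locally equivalent reformulation with no constraints.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm-mscq} and \ref{thm-licq}]
In both theorems (i) implies (ii). The implication from (ii) to (iii) follows from Propositions \ref{prop-open} and \ref{prop-nec1}. For Theorem \ref{thm-licq} we also use (\ref{chain}), Lemma \ref{lem-crsc} and Proposition \ref{prop-nec2}. By Lemma \ref{lem-link}, (iii) implies (iv) for every triangulation.

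Suppose that (iv) holds for one triangulation $\psi$. Apply Proposition \ref{prop-main} with $k+1$ in place of $k$, then apply Lemma \ref{lem-eq}, and compose with $\psi$. We obtain a system (\ref{tower}), with $J=0$ in the case of Theorem \ref{thm-licq}, and a proper open continuous semialgebraic map $\varphi$ from its feasible set onto $S$. Propositions \ref{prop-nec1} and \ref{prop-nec2} now give (iii). Hence (iv) also holds for a smooth triangulation. For that choice $\varphi$ is smooth near the feasible set, and a cutoff function from (F2) extends it to the whole space. By Proposition \ref{prop-open}, this proves (i).

For the last assertion, let $S$ be compact and connected and let $X$ be a component of the feasible set in Theorem \ref{thm-licq}(i). Then $X$ is a compact manifold, and $\varphi(X)=S$ because $\varphi(X)$ is open and closed in $S$. For fixed $u\in X$, Lemma \ref{lem-sweep} shows that $\theta\mapsto\varphi(\Gamma_\theta(u))$ is a smooth open map from $\R^a$ onto $S$. The converse is a special case of (ii).
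\end{proof}

\begin{remark}
Pseudonormality and quasinormality imply MSCQ (see \emph{\cite{BCH}}), and either may replace it in Theorem \emph{\ref{thm-mscq}(i)}. To see this, take an abnormal multiplier of \emph{(\ref{tower})} and consider $i=J,\dots,1$ in turn. Differentiation in $w_i$ shows that the two bounds on $w_i$ have the same multiplier $\lambda_i$. If $\lambda_i>0$, both bounds are active. Then the nonnegative function $\tilde\delta_i$ vanishes at the point, so its gradient does too and the pair drops out. Finally the multiplier of $H$ is zero. The weighted sum of the constraints is therefore $-\sum_i\lambda_i\tilde\delta_i\le0$ everywhere, which gives pseudonormality.
\end{remark}

\begin{remark}
Allowing complementarity constraints in \emph{(\ref{Q})}, subject to their tailored linear independence condition MPEC-LICQ, does not enlarge the class in Theorem \emph{\ref{thm-licq}}. The feasible set is then locally semialgebraically homeomorphic to a convex polyhedral cone, so Propositions \emph{\ref{prop-nec1}} and \emph{\ref{prop-nec2}} still give \emph{(iii)}.
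\end{remark}

\subsection{Conditions that can always be achieved}
\begin{proposition}\label{prop-always}
Every nonempty closed semialgebraic set $S$ has a reformulation satisfying the error bound with exponent $1/2$, and a reformulation satisfying the Abadie condition. In both, the constraints are at most quadratic and $\varphi:Z\to S$ is a homeomorphism.
\end{proposition}
\begin{proof}
Let $\psi$ be a smooth triangulation and $b_\sigma$ the barycenter of $\sigma$. In the variables $z_\sigma$, $\sigma\in K$, consider
\begin{equation}\label{flag}
z\ge0,\qquad\sum_{\sigma\ne\{\infty\}}z_\sigma=1,\qquad z_\rho z_\sigma=0\quad\text{if }\rho\not\subseteq\sigma\text{ and }\sigma\not\subseteq\rho.
\end{equation}
By barycentric subdivision, $\varphi(z):=\psi\big(\sum z_\sigma b_\sigma/\sum z_\sigma\big)$ is a homeomorphism from the feasible set onto $S$. It extends smoothly by (F2). If $\res(z)=\epsilon$ is small, the entries larger than $\sqrt\epsilon$ are indexed by a chain. Setting the others to zero and rescaling gives a feasible point within $O(\sqrt\epsilon)$, uniformly on bounded sets. This proves the first assertion.

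For the second, add variables $u_j$ for $1\le j\le\dim K+1$, and the constraints
\[
u_j\ge0,\qquad\sum_{|\sigma|=j}z_\sigma=u_j^2,\qquad z_\sigma u_j=0\quad\text{if every simplex containing $\sigma$ has fewer than $j$ vertices}.
\]
The last group is implied by the others, so the new feasible set is a continuous graph over the old one. Let $(\dot z,\dot u)$ belong to the linearization cone at a feasible point $(z,u)$. Extend the chain $\supp z$ to a chain $\sigma_1\subset\dots\subset\sigma_l$ with $|\sigma_j|=j$ and $l$ as large as possible. The last group of constraints, applied to the largest member of $\supp z$, gives $u_j=\dot u_j=0$ for $j>l$. If $u_j=0$, the numbers $\dot z_\sigma$ with $|\sigma|=j$ are nonnegative with sum zero, so they vanish. If $u_j>0$, the product constraints in (\ref{flag}) show that they vanish except for $\dot z_{\sigma_j}=2u_j\dot u_j$.

For small $t\ge0$ put $u(t):=u+t\dot u$ and $z_{\sigma_j}(t):=u_j(t)^2$, with all other entries zero. This curve has derivative $(\dot z,\dot u)$. It satisfies all constraints except the normalization in (\ref{flag}), which holds up to $O(t^2)$. A rescaling $(z,u)\mapsto(\lambda^2z,\lambda u)$ with $\lambda=1+O(t^2)$ makes it feasible. Hence $(\dot z,\dot u)$ is a tangent direction.
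\end{proof}

Figure \ref{fig} collects the results of this section.

\begin{figure}[ht]
\[
\begin{array}{ccl}
\boxed{\text{LICQ, MFCQ, CRCQ, CPLD, RCPLD, CRSC}}&\Longleftrightarrow&\text{no $3$-fold branching and no pinch}\\
\Downarrow\\
\boxed{\text{pseudonormality, quasinormality, MSCQ, exponent}>1/2}&\Longleftrightarrow&\text{no $3$-fold branching}\\
\Downarrow\\
\boxed{\text{Abadie, exponent }1/2}&\Longleftrightarrow&\text{no restriction}
\end{array}
\]
\caption{\small When $S$ has a locally equivalent reformulation satisfying any one of the conditions in a box}\label{fig}
\end{figure}

\section{Locally equivalent reformulations for MPDSC and CCOP}\label{s4}
We first consider the constraint set of MPDSC \cite{XiaoYe}, namely $S=\bigcup_{r=1}^RS_r$, where the $S_r$ are subspaces and none contains another. For $x\in S$ let $I(x):=\{r\mid x\in S_r\}$ and $E(x):=\bigcap_{r\in I(x)}S_r$. Let $\mathcal G(x)$ be the graph on $I(x)$ in which distinct $r,r'$ are adjacent when $S_r\cap S_{r'}\ne E(x)$. Only finitely many such graphs occur.

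\begin{theorem}\label{thm-sub}
The set $S$ has a locally equivalent reformulation satisfying MSCQ if and only if
\begin{itemize}
\item[\emph{(a)}] $\dim(S_r\cap S_{r'})\le\dim S_r-2$ whenever $r\ne r'$, and
\item[\emph{(b)}] each graph $\mathcal G(x)$ has at most two components.
\end{itemize}
It has one satisfying RCPLD if and only if $R=1$.
\end{theorem}
\begin{proof}
Suppose that (a) fails, so that $E:=S_r\cap S_{r'}$ is a hyperplane of $S_r$. Choose $x\in E$ that lies only in those subspaces which contain $E$. Near $x$, the two open half-spaces of $S_r$ and the set $S\setminus S_r$ form a $3$-fold branching along $E$. If (b) fails at $x$, group the sets $S_r\setminus E(x)$ according to the components of $\mathcal G(x)$. This gives a branching near $x$ with at least three pieces.

Conversely, assume (a) and (b), and let $A,V_1,V_2,V_3$ be a branching. Choose $x\in A$ with $I(x)$ minimal under inclusion. Then $A\cap B\subseteq E(x)$ for a small ball $B$ around $x$. If $I(x)$ is a singleton, we obtain a $3$-fold branching of a subspace, contrary to Proposition \ref{prop-nec1}. Otherwise (a) shows that $(S_r\cap B)\setminus A$ is connected for each $r\in I(x)$, so it lies in a single $V_i$. Adjacent indices give the same $V_i$. By (b) at most two of the $V_i$ meet $B$, a contradiction. Theorem \ref{thm-mscq} now gives the first assertion.

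The second assertion is clear for $R=1$. Let $R\ge2$. By the first part we may assume (a). Let $E$ be a pairwise intersection of maximal dimension and choose $x\in E$ as above. Any two subspaces through $x$ meet exactly in $E$, so $S$ has a pinch along $E$ near $x$. Theorem \ref{thm-licq} applies.
\end{proof}

For example, the set $\{(u,v)\in\R^{n_1}\times\R^{n_2}\mid u=0\text{ or }v=0\}$ with $n_1,n_2\ge1$ admits MSCQ exactly when $n_1,n_2\ge2$. The complementarity set is parametrized homeomorphically by $t\mapsto(t_+^{k+1},t_-^{k+1})$. Together with Example \ref{ex-van} and Theorem \ref{thm-sub}, this gives Table \ref{tab}. In particular, neither vertical implication in Figure \ref{fig} can be reversed.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Constraint & LICQ or RCPLD & MSCQ & Abadie\\ \hline\hline
Complementarity: $x_1,x_2\ge0$, $x_1x_2=0$ & yes & yes & yes\\
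Vanishing: $x_2\ge0$, $x_1x_2\le0$ & no & yes & yes\\
Block switching: $u=0$ or $v=0$, with $n_1,n_2\ge2$ & no & yes & yes\\
Switching: $x_1x_2=0$ & no & no & yes\\
Cardinality: $\|x\|_0\le s$, with $1\le s<n$ & no & no & yes\\ \hline
\end{tabular}
\caption{\small Existence of a locally equivalent reformulation with a given constraint qualification}\label{tab}
\end{table}

For the rest of the paper let $S=\{x\in\R^n\mid\|x\|_0\le s\}$ with $1\le s<n$, and let $e_i$ be the $i$th unit vector. In this case local equivalence fails already for very simple objectives.

\begin{theorem}\label{thm-ccop}
Consider any reformulation of $S$ that satisfies MSCQ, or more generally an error bound with exponent above $1/2$ at every feasible point. For every index set $I$ with $|I|=s-1$ there are a point $z\in Z$ with $\supp\varphi(z)=I$ and a vector $b=\varphi(z)\pm e_i$, $i\notin I$, such that $z$ is a local minimizer of \emph{(\ref{Q})} for $f(x)=\|x-b\|^2$. Yet the segment from $\varphi(z)$ to $b$ lies in $S$, and $f$ strictly decreases along it.
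\end{theorem}
\begin{proof}
The open subset $V:=\{x\in S\mid\supp x\supseteq I\}$ of $S$ is the disjoint union of $A:=\{x\mid\supp x=I\}$ and the $2(n-s+1)\ge4$ open sets $V_i^\pm:=\{x\in V\mid\pm x_i>0\}$, $i\notin I$. By Proposition \ref{prop-nec1}, their preimages do not form a branching of $Z$. So some $z\in Z$ with $\varphi(z)\in A$ has a neighborhood in $Z$ whose image lies in $V$ and misses one of these sets, say $V_i^+$. On this neighborhood $\varphi_i\le0$. With $b:=\varphi(z)+e_i$ we get $f\circ\varphi\ge1=f(\varphi(z))$ there. The case of $V_i^-$ is symmetric. Points of the segment have at most $s$ nonzero entries, which gives the last assertion.
\end{proof}

\begin{remark}
The proof of Proposition \emph{\ref{prop-nec1}} is local, and it uses only properties shared by all o-minimal structures \emph{\cite{DM}}. Hence Theorem \emph{\ref{thm-ccop}} also holds for real analytic data, and for $C^2$ data definable in any such structure. If $\gamma=1$, then $C^1$ data suffice for \emph{(\ref{mid})}.
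\end{remark}

The exponent $1/2$ is attained for CCOP by a reformulation of polynomial size.

\begin{example}
Take $Y\in\R^{n\times s}$ as the variable and let $\varphi(Y)$ be its vector of row sums. Require that the product of any two distinct entries in the same row or column be zero. Then $\varphi(Z)=S$. If $x'\in S$ is close to $\varphi(Y)$, keep the positions of the nonzero entries of $Y$ and place the new entries of $x'$ in distinct empty columns. This gives a feasible preimage of $x'$ at distance $\|x'-\varphi(Y)\|$ from $Y$, so the reformulation is locally equivalent. Deleting all entries of absolute value at most $\sqrt{\res(Y)}$ proves the error bound with exponent $1/2$.
\end{example}

Finally we show that the obstruction for CCOP disappears if no tameness is required of $\varphi$.

\begin{proposition}\label{prop-wild}
There is an open $C^\infty$ map from $\Sp^3\times\R^n$ onto $S$.
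\end{proposition}
\begin{proof}
Walsh \cite{Walsh} proved the following. A map from a compact connected piecewise linear manifold of dimension at least three to a compact connected polyhedron is homotopic to an open surjection whenever the image of the fundamental group has finite index. The polyhedron $P:=S\cap[-1,1]^n$ is contractible, so there is a continuous open surjection $\phi:\Sp^3\to P$.

On $\{\phi_i\ne0\}$, approximate $\log|\phi_i|$ to within $|\phi_i|$ by a $C^\infty$ function. The difference extends by zero to a continuous function $c_i$ on $\Sp^3$, and $a_i(m,u):=e^{u_i+c_i(m)}\phi_i(m)$ is $C^\infty$ wherever it is nonzero. The map $(x,u)\mapsto(e^{u_i}x_i)_i$ is open from $P\times\R^n$ onto $S$: one adjusts $u_i$ where $x_i\ne0$, and $x_i$ elsewhere. Hence $(a_1,\dots,a_n)$ is an open map from $\Sp^3\times\R^n$ onto $S$.

Let $\kappa_j$ be an odd unbounded $C^\infty$ function that vanishes on $[-1/j,1/j]$ and is strictly increasing on $[1/j,\infty)$. Each $\kappa_j\circ a_i$ is $C^\infty$. Choose $\epsilon_j>0$ decreasing so fast that $\kappa:=\sum_j\epsilon_j\kappa_j$ and all the series $\sum_j\epsilon_j\,\kappa_j\circ a_i$ converge locally uniformly with all derivatives. Then $\kappa$ is a homeomorphism of $\R$ fixing $0$, and $(\kappa\circ a_1,\dots,\kappa\circ a_n)$ is the required map.
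\end{proof}

\end{document}
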